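# ABSORBING LEARNING AUTOMATA WHOSE COST OF ACCURACY, AT A FIXED GAP, IS SUBLINEAR IN THE NUMBER OF ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider an absorbing learning automaton with $r$ actions in a stationary binary environment with a unique best action. As in the experiments of Oommen and Lanctôt, the automaton is judged by the mean number of iterations $T$ that it spends for the error probability $\varepsilon$ that it actually attains in that environment. The limiting ratio $T/\ln(1/\varepsilon)$ is its **cost of accuracy**. Let the two largest reward probabilities be $x>y$, and let $\Delta=x-y$. In the worst case over the other probabilities, the cost is at least linear in $r$ for the pursuit automata, for all fixed-budget algorithms and for all order-optimal fixed-confidence algorithms.

We present a scheme which knows only $r$ and whose cost in every such environment is at most $150\,r^{1-\Delta}/\Delta^2$. No scheme improves the worst-case exponent $1-\Delta$ at one pair $(y,x)$ without worsening it at another. When the gap is known to be at least $h$, the minimax cost as $r\to\infty$ is $\Theta(r^{1-1/\lfloor 1/h\rfloor})$ for fixed $h$ with $1/h$ not an integer, and is $(2+o(1))\,r/(h\ln r)^2$ if $h\ln r\to0$.

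## I. INTRODUCTION

A learning automaton tries actions, observes which are rewarded, and seeks the action with the largest reward probability. An absorbing automaton eventually commits itself to one action. Much of the work on these machines has been a search for the one that commits soonest at a given accuracy, especially when the actions are numerous.

Thathachar and Sastry [16] accelerated learning by maintaining estimates of the reward probabilities. Oommen and Lanctôt [14] discretized the resulting pursuit algorithm and suggested that their automaton, the $DPL_{RI}$, was the fastest absorbing one then known. Their method of comparison remained in use afterwards [17]. The parameter of each scheme is adjusted until the desired accuracy is observed in the environment at hand, and the mean numbers of iterations are then compared. The convergence proofs for pursuit automata have since been repaired [13, 19], and finite-time bounds are available [15, 18]. These results do not say how fast an automaton can be under this comparison.

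The theory of best-arm identification appears to answer that question. An algorithm that errs with probability at most $\delta$ in *all* environments needs order $H\ln(1/\delta)$ iterations when the reward probabilities are bounded away from 0 and 1 [9, 12]. Here $H\ge r-1$ is the sum of the inverse squared gaps to the best action. Elimination attains this order as $\delta\to0$ [5]. The exact constant is known [4, 6], and for Gaussian rewards so is the order at moderate $\delta$ [1]. Mannor and Tsitsiklis [12] removed the factor $r$ from the coefficient of $\ln(1/\delta)$, but by assuming that the reward probabilities are known up to a permutation.

The comparison in [14], however, does not require one value of the parameter to give the same accuracy in all environments. We show that this freedom changes the power of $r$, even for an automaton that knows nothing about its environment.

1. A single scheme reduces the coefficient of $\ln(1/\varepsilon)$ from order $H$ to order $r^{-\Delta}H$ in every environment with gap $\Delta>0$. The bound holds in finite time, with an additive term of order $H\ln(2H)$ (Theorem 1).
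2. As $r\to\infty$, the best attainable worst-case exponents are the functions $1-\varphi(x)+\varphi(y)$, where $\varphi:[0,1]\to[0,1]$ is nondecreasing. This description is exact except when $x$ is a jump of $\varphi$ (Theorem 2).
3. When a lower bound $h$ on the gap is known, we find the order of the minimax cost for $h\le(\ln r)^{-1/2}$ and for fixed $h$ with $1/h$ not an integer. We find its leading constant when $h\ln r\to0$ (Theorem 3).

These results concern the actual error probability. They do not provide a confidence guarantee common to all environments, and so they do not conflict with [9, 12].

Several of our tools are borrowed. The leader-and-challenger rule and its counting argument come from LUCB [7]. Error exponents that depend on the unknown parameter were prescribed in fixed-sample testing by Levitan and Merhav [11]. Planning an experiment from a short pilot, and verifying a guess, are ideas from [8, 10]. Raising a rarely selected action is a standard device for lower bounds [3, 12]. What we believe to be new is the grading of accuracy by the value of the second best action, the closed chain of environments that limits this grading, and the resulting rates.

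### I.1 Fundamentals

The actions are numbered $1,\dots,r$, with $r\ge2$. An environment is a vector $d\in(0,1)^r$ with a unique largest coordinate. Each selection of action $a$ is rewarded independently with probability $d_a$. We write $b$ for the best action and put

$$x=d_b,\qquad y=\max_{a\ne b}d_a,\qquad \Delta=x-y,\qquad H=\sum_{a\ne b}(x-d_a)^{-2}.$$

Thus $\Delta$ denotes the gap, and not the step size as in [14]. At any instant, $Z_a$ is the number of selections of $a$, $W_a$ is its number of rewards, and $d'_a=W_a/Z_a$.

An *absorbing automaton* is any rule, possibly randomized, which selects actions using the past responses and commits to one action at a stopping time. Its memory is unrestricted. Let $T(d)$ be its mean number of iterations, let $\varepsilon(d)$ be the probability that it does not commit to $b$, and let $\Lambda(d)=\ln(1/\varepsilon(d))$.

We use the divergence

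$$K(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$

We also use Hoeffding's inequality: the average of $s$ responses of one action exceeds its mean by $t$ or more with probability at most $e^{-2st^2}$, and likewise for deviations downward.

### I.2 Learning Criteria

A *scheme* is a sequence of absorbing automata indexed by a resolution parameter $n$, with $T_n(d)<\infty$ and $\varepsilon_n(d)\to0$ in every environment. It may depend on $r$ but not on $d$. Its **cost of accuracy** is

$$c(d)=\limsup_{n\to\infty}\frac{T_n(d)}{\Lambda_n(d)}.$$

Because of the upper limit, nothing is gained by reserving special values of $n$ for special environments.

Let $C_r(y,x)$ be the supremum of $c(d)$ over the environments whose two largest probabilities are $x$ and $y$. For a *family*, consisting of one scheme for each $r$, the **saving** is

$$s(y,x)=1-\limsup_{r\to\infty}\frac{\ln C_r(y,x)}{\ln r}.$$

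A cost linear in $r$ corresponds to a saving of zero.

Our general lower bounds rest on the following known inequality.

**Lemma 1** ([9, Lemma 1])

Suppose that an automaton stops almost surely in the environments $u$ and $v$. For any event $E$ determined at the stopping time, the final counts satisfy

$$\sum_a \mathbf E_u[Z_a]\,K(u_a,v_a)\ \ge\ K(\Pr{}_u[E],\Pr{}_v[E]).$$

Suppose that $u$ and $v$ have different best actions and that $\varepsilon(u),\varepsilon(v)\le\delta\le1/4$. Let $E$ be the event of committing to the best action of $u$. Since $K(p,q)\ge p\ln(1/q)-\ln2$, we obtain

$$\sum_a \mathbf E_u[Z_a]\,K(u_a,v_a)\ \ge\ \kappa\,\Lambda(v),\qquad \kappa=1-\delta-\frac{\ln2}{\ln(1/\delta)}. \tag{1}$$

Note that $\kappa\ge1/4$, and that $\kappa\to1$ as $\delta\to0$.

## II. THE KNOWN SCHEMES

The actual error of an algorithm can be much smaller than its guarantee. We therefore first check that the known schemes do not already have a positive saving.

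### II.1 Pursuit Algorithms

The continuous and discretized reward-inaction pursuit algorithms of [14] initialize their estimates with a fixed number of selections of each action. They then draw actions from a probability vector $\mathbf P$, initially uniform, which changes only after a reward. At each reward, every action other than the one with the largest estimate gives up some probability to that action.

In the $DPL_{RI}$, each such probability falls by $1/(rn)$, stopping at zero, and the automaton commits when one probability is unity. In the continuous algorithm, each is multiplied by $1-1/n$, and the automaton commits when one probability exceeds $0.99$.

**Lemma 2**

Both algorithms have $c(d)\ge2(r-1)d_{\min}$ in every environment, where $d_{\min}=\min_a d_a$.

**Proof :**

With a positive probability independent of $n$, the initialization rewards some action but never rewards $b$. Thereafter $b$ cannot have the largest estimate until it is rewarded. If it is never rewarded, the automaton does not commit to it.

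Since $\mathbf P$ is constant between rewards, the next reward comes from an action other than $b$ with probability

$$\Big(1+\frac{p_b\,x}{\sum_{a\neq b}p_ad_a}\Big)^{-1}\ \ge\ \exp\Big(-\frac{r\,p_b}{(r-1)d_{\min}}\Big),$$

where we used $p_b\le 1/r$. After $k$ such rewards, $rp_b$ equals $\max(1-k/n,0)$ in the discretized case and $(1-1/n)^k$ in the continuous case. The sums over $k\ge0$ are $(n+1)/2$ and $n$. Hence, respectively,

$$\Lambda_n\le\frac{n+1}{2(r-1)d_{\min}}+O(1)\qquad\text{and}\qquad \Lambda_n\le\frac{n}{(r-1)d_{\min}}+O(1).$$

The $DPL_{RI}$ needs at least $n$ iterations to commit. In the continuous case $1-p_a\ge\frac12(1-1/n)^k$ for every $a$ after $k$ rewards, so $T_n\ge(1-o(1))\,n\ln50$. Since $\ln 50>2$, both bounds follow. ●●●

### II.2 Fixed-Budget and Fixed-Confidence Algorithms

**Lemma 3**

Fix $0<y<x<1$ and let $u=(y,y/2,\dots,y/2)$. For $j\ge2$, let $v^j$ be $u$ with coordinate $j$ raised to $x$. If a scheme has $T_n(u)\le J\,T_n(v^j)$ for all $j\ge 2$ and all large $n$, then

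$$C_r(y,x)\ge\frac{r-1}{J\,K(y/2,x)}.$$

**Proof :**

For each large $n$, some $j\ge2$ has $\mathbf E_u[Z_j]\le T_n(u)/(r-1)$. By (1),

$$\kappa\,\Lambda_n(v^j)\le \frac{J\,K(y/2,x)}{r-1}\,T_n(v^j).$$

Some $j$ occurs for infinitely many $n$, and $\kappa$ may be taken to tend to 1. ●●●

An algorithm with a fixed budget of $n$ iterations, as in [2], satisfies the hypothesis with $J=1$. Next consider an algorithm that errs with probability at most $\delta=e^{-n}$ in all environments and is *order-optimal*, meaning that its mean time is $O(H\ln(1/\delta))$ as $\delta\to0$. It has $T_n(u)=O(rn)$, and $T_n(v^j)=\Omega(rn)$ by the lower bound of [9], with constants depending only on $x$ and $y$. Thus $J$ is independent of $r$, and none of these algorithms has a positive saving at any pair $(y,x)$.

## III. GRADED PURSUIT LEARNING AUTOMATA

Suppose that the leading action appears to have reward probability $x$. Committing to it can be wrong in two ways. The leader may have been overestimated, which can be checked by sampling one action. Alternatively, another action may exceed $x$, which requires sampling all the others.

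In the second case the true environment has its *second* largest probability at $x$ or above. Suppose we demand less accuracy of environments whose second largest probability is higher. Then the expensive check need only meet the lower standard set for the level $x$, while the accuracy attained is the higher one set for the level $y$.

A *grading* is a nondecreasing function $\varphi:[0,1]\to[0,1]$. Put $f(z)=r^{-\varphi(z)}$, extended by $f(0)$ for $z<0$ and by $f(1)$ for $z>1$. Put $\ell_t=\ln(2rt^3)$. Ties below are broken by index.

**ALGORITHM Graded Pursuit**

Select each action once. Then, for the rounds $t=1,2,\dots$, do the following.

**Step 1:** For each action $a$, let $V_a$ and $U_a$ be the infimum and supremum of

$$S_a=\{z\in\mathbb R:\ 2Z_a(d'_a-z)^2<nf(z)+\ell_t\}.$$

**Step 2:** Let the leader $i$ maximize $d'_i$, and let the challenger $j\ne i$ maximize $U_j$. If $V_i>U_j$, commit to $i$.

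**Step 3:** Otherwise select $i$ and $j$ once each and update their counters.

**END ALGORITHM Graded Pursuit**

Each $S_a$ is bounded and contains $d'_a$, so $V_a\le d'_a\le U_a$. The state of the automaton consists of integer counters, and it uses no random numbers.

## IV. PROOF OF CONVERGENCE

We regard the responses of each action as drawn in advance, and write $\bar d_{a,k}$ for the average of the first $k$ responses of action $a$. At the start of round $t$, every $Z_a$ is at most $t$. Our first lemma shows that the accuracy is governed by the level $y$.

**Lemma 4**

Graded Pursuit commits to a wrong action with probability at most $e^{-nf(y)}$.

**Proof :**

Suppose that it commits to $i\ne b$ in round $t$.

If $V_i>y$, then $y\notin S_i$ and $d'_i>y\ge d_i$. Hence

$$d'_i-d_i\ge\sqrt{(nf(y)+\ell_t)/(2Z_i)}.$$

If $V_i\le y$, then $U_b<y$, so $y\notin S_b$ and $d'_b<y<d_b$. Hence

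$$d_b-d'_b\ge\sqrt{(nf(y)+\ell_t)/(2Z_b)}.$$

There is one such one-sided event for each round $t$, each action and each count $k\le t$. By Hoeffding's inequality, their total probability is at most

$$\sum_{t\ge1} rt\,e^{-nf(y)-\ell_t}=\frac{\pi^2}{12}\,e^{-nf(y)}.$$

●●●

The next lemma shows that the time spent on the inferior actions is governed by a level close to $x$.

**Lemma 5**

Let $0<\eta\le\Delta/2$, and put

$$A=4Hf(x-\eta)+\sup_{z\le x-\eta/2}\frac{f(z)}{(x-z)^2},\qquad B=8H+\frac8{\eta^2}.$$

Then Graded Pursuit has $T_n(d)\le4nA+17B\ln(6B)$.

**Proof :**

Call round $t$ *good* if $2k(\bar d_{a,k}-d_a)^2\le\ell_t$ for all $a$ and all $k\le t$. This fails with probability at most $2rte^{-\ell_t}=t^{-2}$. The number $X$ of indices $t$ that are not good therefore has mean less than 2.

In a good round, $x\in S_b$, and so $U_b\ge x$. Moreover, if $Z_a(z-d_a)^2\ge nf(z)+2\ell_t$, then

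$$\sqrt{2Z_a}\,|z-d'_a|\ \ge\ \sqrt{2nf(z)+4\ell_t}-\sqrt{\ell_t}\ \ge\ \sqrt{nf(z)+\ell_t},$$

and so $z\notin S_a$. Define the quotas

$$Q_a(t)=\frac{nf(x-\eta)+2\ell_t}{(x-\eta-d_a)^2}\quad(a\ne b),\qquad Q_b(t)=\sup_{z\le x-\eta/2}\frac{nf(z)+2\ell_t}{(x-z)^2}.$$

Since $f$ is nonincreasing, in a good round we have

$$Z_a\ge Q_a(t)\ \Rightarrow\ U_a\le x-\eta\quad(a\ne b),\qquad\quad Z_b\ge Q_b(t)\ \Rightarrow\ V_b\ge x-\eta/2. \tag{2}$$

Suppose that in a good round both $i$ and $j$ have met their quotas. If $i\ne b$, then $U_j\ge U_b\ge x$, and (2) forces $j=b$. But then

$$d'_b\ge V_b>x-\eta\ge U_i\ge d'_i,$$

which contradicts the choice of $i$. Hence $i=b$, and (2) gives $V_i>U_j$, so the automaton commits. Consequently, every good round that reaches Step 3 selects an action which is below its quota.

Suppose that the first $t$ rounds reach Step 3. The quotas increase with the round, so at most $\sum_aQ_a(t)$ of these rounds are good. Since $x-\eta-d_a\ge(x-d_a)/2$ for $a\neq b$,

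$$t\le nA+B\ln(2r)+3B\ln t+X.$$

Now $3B\ln t\le t/2+3B\ln(6B)$ and $r+8\le B$. It follows that

$$t\le2nA+8B\ln(6B)+2X.$$

The initialization takes $r$ iterations and each round takes two. Taking expectations proves the lemma. ●●●

In particular the automaton stops almost surely, and Lemmas 4 and 5 give $c(d)\le4A/f(y)$. Using $H\le r/(4\eta^2)$ and $1/r\le f\le1$, we get $A\le5rf(x-\eta)/\eta^2$. Thus for every grading,

$$c(d)\le20\,\eta^{-2}\,r^{\,1-\varphi(x-\eta)+\varphi(y)}\qquad(0<\eta\le\Delta/2). \tag{3}$$

For the linear grading we can say more.

**Theorem 1**

Let $\varphi(z)=z$. For every $r\ge2$, every $n\ge1$ and every environment with a unique best action, Graded Pursuit satisfies

$$\varepsilon_n(d)\le\exp(-n\,r^{-y}),\qquad T_n(d)\le150\,n\,r^{-x}H+680\,H\ln(240H).$$

Consequently,

$$c(d)\le150\,r^{-\Delta}H\le150\,r^{1-\Delta}/\Delta^2.$$

**Proof :**

The error bound follows from Lemma 4 and almost sure stopping. In Lemma 5 take $\eta=\min(\Delta/2,1/\ln r)$. Since $H\ge\Delta^{-2}$ and $H\ge r-1\ge(\ln r)^2/4$, we have $\eta^{-2}\le4H$ and $B\le40H$. Also $f(x-\eta)\le e\,r^{-x}$.

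The supremum in $A$ may be restricted to $0\le z\le x-\eta/2$. There the function $r^{-z}/(x-z)^2$ is log-convex, so its maximum is at an endpoint. At $z=x-\eta/2$ its value is at most

$$4\sqrt e\,r^{-x}\eta^{-2}\le16\sqrt e\,r^{-x}H.$$

At $z=0$ its value is $x^{-2}\le H/(r-1)\le2r^{-x}H$. Hence

$$4A\le4(4e+16\sqrt e)\,r^{-x}H\le150\,r^{-x}H,$$

and the theorem follows. ●●●

Suppose the parameter is tuned to the environment, as in [14]. The value $n=\lceil r^y\ln(1/\delta)\rceil$ gives an error of at most $\delta$ in mean time

$$O\big(r^{-\Delta}H\ln(1/\delta)+H\ln(2H)\big).$$

## V. PROOF OF OPTIMALITY

We now show that a family has a total saving of at most one to distribute over the interval $(0,1)$. A *staircase* with $m$ steps is a sequence

$$0<y_1<x_1\le y_2<x_2\le\dots\le y_m<x_m<1.$$

For $k\ge2$, put $\sigma_k=1$ if $y_k=x_{k-1}$ and $\sigma_k=2$ otherwise. Put $w=y_1$ and $K^*=\max\{K(x_m,w),K(w,x_m)\}$.

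**Lemma 6**

For every staircase and every scheme with $r\ge2m+2$ actions,

$$\prod_{k=1}^m C_r(y_k,x_k)\ \ge\ \frac{(r-2m)^{m-1}}{K^*\prod_{k=2}^m\sigma_kK(w,x_k)}. \tag{4}$$

**Proof :**

Let $F_k$ be the finite set of environments whose coordinates are points of the staircase and whose two largest coordinates are $x_k$ and $y_k$. Only these environments will be used. Fix $\delta\le1/4$, and take $n$ so large that $\varepsilon_n\le\delta$ on all the $F_k$. We omit the index $n$.

If $m=1$, take $u=(x_1,w,w,\dots,w)$ and $v=(w,x_1,w,\dots,w)$. By (1), $\kappa\Lambda(v)\le K^*T(u)$ and $\kappa\Lambda(u)\le K^*T(v)$. Hence $T/\Lambda\ge\kappa/K^*$ at $u$ or at $v$. Letting $n\to\infty$ and then $\delta\to0$ gives (4). In particular, every $C_r(y,x)$ is positive.

Now let $m\ge2$, and start with $u^1=(x_1,w,\dots,w)$. Suppose that $u^{k-1}$ has been constructed. At least $r-2m$ of its coordinates equal $w$. Among these actions, take the $\sigma_k$ with the smallest mean numbers of selections in $u^{k-1}$. Together they are selected at most $\sigma_kT(u^{k-1})/(r-2m)$ times on average.

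Raise one of them to $x_k$ and the other, if there is one, to $y_k$. The resulting environment $u^k$ lies in $F_k$ and has a new best action. Since $K(w,y_k)\le K(w,x_k)$, inequality (1) gives

$$\kappa\,\Lambda(u^k)\le\frac{\sigma_kK(w,x_k)}{r-2m}\,T(u^{k-1}),\qquad k=2,\dots,m. \tag{5}$$

We close the chain by comparing $u^m$ with $u^1$. Their best actions differ, and $K(u^m_a,u^1_a)\le K^*$ for every $a$. Hence

$$\kappa\,\Lambda(u^1)\le K^*\,T(u^m). \tag{6}$$

Multiplying (5) and (6) shows that $\prod_kT(u^k)/\Lambda(u^k)$ is at least $\kappa^m$ times the right side of (4). The $u^k$ may depend on $n$. However, $F_k$ is finite, so

$$\limsup_{n\to\infty}\ \max_{u\in F_k}\frac{T_n(u)}{\Lambda_n(u)}\le C_r(y_k,x_k).$$

Letting $n\to\infty$ and then $\delta\to0$ proves (4). ●●●

**Theorem 2**

(a) For every family of schemes there is a grading $\varphi$ such that $s(y,x)\le\varphi(x)-\varphi(y)$ for all $0<y<x<1$.

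(b) For every grading $\varphi$, Graded Pursuit has $s(y,x)\ge\varphi(x-)-\varphi(y)$ for all $0<y<x<1$, where $\varphi(x-)$ is the left limit. Thus the savings of any family are matched by one Graded Pursuit family, except possibly at countably many values of $x$.

(c) Let $\varphi$ be a continuous grading with $\varphi(0)=0$ and $\varphi(1)=1$. If a family has $s(y,x)\ge\varphi(x)-\varphi(y)$ for all pairs, then equality holds for all pairs. In particular, the exponent $1-\Delta$ of Theorem 1 cannot be improved at one pair without being worsened at another.

**Proof :**

Take logarithms in (4), divide by $\ln r$, and let $r\to\infty$. For every staircase this gives

$$\sum_{k=1}^m s(y_k,x_k)\le1. \tag{7}$$

For (a), let $\varphi(z)$ be the supremum of the sum in (7) over the staircases with $x_m\le z$. We include the empty staircase, whose sum is zero. By (7), $\varphi$ is a grading. The step $(y,x)$ can be appended to any staircase that ends at or below $y$. Hence $\varphi(x)\ge\varphi(y)+s(y,x)$.

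For (b), let $r\to\infty$ and then $\eta\to0$ in (3).

For (c), apply (7) to the steps $(t,y)$, $(y,x)$ and $(x,1-t)$, with $t>0$ small. This yields

$$s(y,x)\le1-[\varphi(y)-\varphi(t)]-[\varphi(1-t)-\varphi(x)].$$

The right side tends to $\varphi(x)-\varphi(y)$ as $t\to0$. ●●●

## VI. ENVIRONMENTS WITH A KNOWN MINIMUM GAP

The factor $r^{-\Delta}$ is of no help when $\Delta$ is much smaller than $1/\ln r$. An unbounded gain is still possible there if a lower bound on the gap is known.

For $0<h<1$, consider schemes that may depend on $h$ and need only work in environments with $\Delta\ge h$. Define the minimax cost

$$M(r,h)=\inf_{\text{schemes}}\ \sup_{d:\ \Delta\ge h}c(d).$$

Let $D$ be the compact set of vectors in $[0,1]^r$ whose gap is at least $h$. We first reduce the design of a scheme to a system of inequalities.

**Lemma 7**

Let $G:D\to(0,1]$ be continuous, and let $N:D\to[0,N_{\max}]^r$. Suppose that $\sum_aN_a(u)\le M_0\,G(u)$ for all $u\in D$, and that

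$$2\sum_aN_a(u)(u_a-v_a)^2\ge G(v) \tag{8}$$

whenever $u,v\in D$ have different best actions. Then $M(r,h)\le M_0$.

**Proof :**

Distances in this proof are in the maximum norm. Fix a small $\rho>0$ and a finite $\rho$-net of $D$. For $n\ge\rho^{-2}$, the automaton repeats the following trial, with fresh responses, until it commits.

It selects each action $\lceil\sqrt n\rceil$ times and finds the net point $u$ nearest to the vector of averages. It then selects each action $a$ a further $\lceil nN_a(u)+\sqrt n\rceil$ times. If the averages of these further responses are within $4\rho$ of $u$, it commits to the best action of $u$.

Fix an environment $d\in D$. With probability $1-o(1)$, both vectors of averages are within $\rho$ of $d$. In that case $\|u-d\|\le3\rho$ and the trial commits. Let $\omega$ be the modulus of continuity of $G$ at distance $3\rho$. Since $N$ is bounded, the mean length of a trial is at most

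$$n\,[M_0(G(d)+\omega)+o(1)].$$

Now condition on a net point $u$ whose best action is wrong for $d$. By Hoeffding's inequality and independence, the trial commits with probability at most

$$\exp\Big(-2n\sum_aN_a(u)\big(|u_a-d_a|-4\rho\big)_+^2\Big)\le\exp\big(-n[G(d)-16\rho rN_{\max}]\big).$$

Here we used (8) and the inequality $(t-4\rho)_+^2\ge t^2-8\rho$ for $0\le t\le1$.

The overall mean time and error probability are those of one trial divided by the probability that a trial commits. Hence

$$c(d)\le M_0\,\frac{G(d)+\omega}{G(d)-16\rho rN_{\max}}.$$

Since $\min_DG>0$, this bound tends to $M_0$ uniformly in $d$ as $\rho\to0$. ●●●

We next grade the accuracy also by the height of the second best action above the bulk of the others.

**Lemma 8**

Put $\theta=1/\ln r$. Let $m\ge1$ and $R\ge1$ be real numbers with $Re^{2m}\le\theta^8r$. Then, as $r\to\infty$ and uniformly in $h$, $m$ and $R$,

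$$M(r,h)\le(1+o(1))\,\frac{r\,R^{-(1-\theta)h}}{2h^2m^2}.$$

**Proof :**

Let $r$ be large, and put $k=\lceil\theta^3r\rceil\le2\theta^3r$. Rank the coordinates of $u\in D$ in decreasing order, and let $w(u)$ be the mean of those of ranks $2,\dots,k+1$. Then $w(u)\le y(u)$, and every coordinate of rank greater than $k+1$ is at most $w(u)$. Sorting does not increase Euclidean distances, so

$$|w(u)-w(v)|\le\|u-v\|_2/\sqrt k. \tag{9}$$

With $\ln^+=\max(\ln,0)$, define

$$\gamma(t)=\exp\Big(-2\int_0^t\ln^+\frac mz\,dz\Big),\qquad G(u)=R^{-y(u)}\,\gamma\Big(\frac{y(u)-w(u)}h\Big).$$

The function $\gamma$ is nonincreasing, from 1 to $e^{-2m}$. The function $G$ is continuous, and since $y(u)\le1-h$,

$$R^{h-1}e^{-2m}\le G\le1.$$

Fix $u\in D$, and let $b,x,y,w$ refer to $u$. Put $t=(x-w)/h\ge1$ and $G'=R^{-(x-\theta h)}\gamma(t-2\theta)$. Define the bounded function $N$ by

$$N_b(u)=\frac1{2k\theta^2h^2}+\frac1{2\theta^2h^2},\qquad N_a(u)=\frac1{2k\theta^2h^2}+\frac{G'}{2(x-u_a)^2}\quad(a\ne b).$$

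To verify (8), let $v\in D$ have best action $j\ne b$. There are three cases.

- If $|w(v)-w|\ge\theta h$, then by (9) the terms $1/(2k\theta^2h^2)$ contribute at least $1\ge G(v)$.
- If $v_b\le x-\theta h$, then action $b$ contributes at least $1\ge G(v)$.
- Otherwise $y(v)\ge v_b>x-\theta h$ and $w(v)<w+\theta h$, so $G(v)\le G'$. Also $v_j\ge v_b+h\ge x$, so action $j$ contributes at least $G'$.

It remains to bound the total allocation. Since $y\le x-h$, we have $G(u)\ge R^{-(x-h)}\gamma(t-1)$. On $[t-1,t-2\theta]$ the integrand in $\gamma$ is at least $\ln^+(m/t)$. Therefore

$$G'/G(u)\le R^{-(1-\theta)h}\min(1,t/m)^{2-4\theta}.$$

The actions of ranks $2,\dots,k+1$ have $x-u_a\ge h$, and those of later rank have $x-u_a\ge th$. For $t\ge1$ we have $t^{-2}\min(1,t/m)^{2-4\theta}\le m^{4\theta-2}$. Consequently,

$$\begin{aligned}\frac{2h^2\sum_aN_a(u)}{G(u)}&\le\frac{r/k+1}{\theta^2}\,R^{1-h}e^{2m}+R^{-(1-\theta)h}\big(k+r\,m^{4\theta-2}\big)\\&\le r\,R^{-(1-\theta)h}\big(4\theta^3+m^{4\theta-2}\big).\end{aligned}$$

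The hypothesis implies $m\le1/\theta$. Hence $4\theta^3\le4\theta/m^2$ and $m^{4\theta}\le\theta^{-4\theta}\to1$. Lemma 7 completes the proof. ●●●

**Theorem 3**

(a) If $r\to\infty$ and $h\ln r\to0$, then

$$M(r,h)=(2+o(1))\,\frac r{(h\ln r)^2}.$$

(b) For all sufficiently large $r$ and all $0<h\le(\ln r)^{-1/2}$, with absolute implied constants,

$$M(r,h)=\Theta\Big(r^{1-h}\Big(1+\frac1{(h\ln r)^2}\Big)\Big).$$

(c) If $h$ is fixed and $1/h$ is not an integer, then as $r\to\infty$, with implied constants depending on $h$,

$$M(r,h)=\Theta\big(r^{\,1-1/\lfloor1/h\rfloor}\big).$$

**Proof :**

The proof of Lemma 6 uses only environments with gaps $x_k-y_k$. The right side of (4) is therefore a lower bound on $M(r,h)^m$ whenever all the steps have length at least $h$. In the staircases below $y_k=x_{k-1}$, so every $\sigma_k$ is 1.

**Part (a).** In Lemma 8 take $R=1$ and $2m=\ln(\theta^8r)=(1-o(1))\ln r$. Uniformly in $h$,

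$$M(r,h)\le(2+o(1))\,\frac{r}{(h\ln r)^2}. \tag{10}$$

For the lower bound, assume only that $h\ln r\le1/4$ and that $r$ is large. Take $w=1/2$, $x_k=1/2+kh$ and $m=\lceil(\ln r)/2\rceil$, so that $mh\le1/4$. Then

$$K(w,x_k)=-\tfrac12\ln(1-4k^2h^2)\le\frac{2k^2h^2}{1-4m^2h^2}.$$

Together with $K(p,1/2)\le4(p-1/2)^2$, this gives $K^*\le4m^2h^2$. By (4),

$$M(r,h)\ge\frac{(1-4m^2h^2)\,(r-2m)^{1-1/m}}{2h^2\,(2m^2)^{1/m}\,(m!)^{2/m}}.$$

As $r\to\infty$, we have $r^{-1/m}\to e^{-2}$ and $(m!)^{2/m}\sim m^2/e^2$. Thus

$$M(r,h)\ge(2-o(1))\,(1-4m^2h^2)\,\frac{r}{(h\ln r)^2}. \tag{11}$$

If $h\ln r\to0$, then $mh\to0$, and (a) follows.

**Part (b).** The upper bound follows from (10) when $h\ln r\le4$. When $h\ln r>4$, apply Lemma 8 with $m=1/h$ and

$$R=\theta^8re^{-2/h}\ge\theta^8\sqrt r\ge1.$$

Here $R^{\theta h}\le e$. Also $R^{-h}=e^2(\ln r)^{8h}r^{-h}=O(r^{-h})$, because $h\le(\ln r)^{-1/2}$. Hence $M(r,h)=O(r^{1-h})$.

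The lower bound follows from (11) when $h\ln r\le1/4$. Otherwise take

$$m=\lfloor1/h\rfloor-2,\qquad w=\frac1{m+2},\qquad x_k=\frac{k+1}{m+2}.$$

We have $K(p,q)\le1/(1-q)$ for $p<q$, and $K(p,q)\le1/q$ for $p>q$. Thus $K^*\le m+2$ and

$$\prod_{k=2}^mK(w,x_k)\le\frac{(m+2)^{m-1}}{(m-1)!}\le e^{m+2}.$$

Since $m\le4\ln r$, inequality (4) gives $M(r,h)=\Omega(r^{1-1/m})$. For large $r$ we have $1/m\le h+6h^2$, and $h^2\ln r\le1$. Hence $M(r,h)=\Omega(r^{1-h})$, which is the asserted order in this range.

**Part (c).** Let $q=\lfloor1/h\rfloor$, so that $qh<1<(q+1)h$. The lower bound is (4) with $m=q$, $w=(1-qh)/2$ and $x_k=w+kh$.

For the upper bound, use Graded Pursuit with

$$\varphi(z)=\frac{\min(\lfloor(q+1)z\rfloor,\,q)}{q},$$

and put $\eta=h-1/(q+1)$. Then $0<\eta\le h/2$. If $x-y\ge h$, then $y+1/(q+1)\le x-\eta<1$, and so $\varphi(x-\eta)-\varphi(y)\ge1/q$. By (3), $c(d)\le20\,\eta^{-2}r^{1-1/q}$. ●●●

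## VII. CONCLUSIONS

When automata are compared by the accuracy that they actually attain, the cost of that accuracy need not be linear in the number of actions. At a fixed gap $\Delta$ it can be made of order $r^{1-\Delta}$, with no knowledge of the environment. The pursuit automata and the order-optimal fixed-confidence algorithms are therefore slower, in the worst case at each pair $(y,x)$, by a power of $r$. The gain has an exact limit: the savings over non-overlapping intervals of reward probabilities sum to at most one, and Graded Pursuit realizes every continuous division of that total.

The gain appears when the actions are many and the accuracy is high. We have not optimized the constants in Theorem 1, and we claim no advantage in the two-action and ten-action environments of [14]. It remains open whether the additive term $H\ln(2H)$ can be reduced to the order required in the fixed-confidence problem [1] while the saving is retained.
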